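# Parallel tensor-train approximation with logarithmic dependence on the order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Parallel-TTSVD algorithm of Shi, Ruth, and Townsend compresses all unfoldings of an order-$d$ tensor at once. Its error is within a factor $\sqrt{d-1}$ of the best Frobenius error at tensor-train (TT) rank $r$. We give three deterministic algorithms that also treat all unfoldings at once, with guarantees that depend only logarithmically on $d$: (1) Weighted-TTSVD has factor $\mathcal O(r\log d)$ at rank $r$ and $\mathcal O(\log d)$ at rank $2r$, (2) Staged-TTSVD has factor $3$ at rank $\mathcal O(r\log d)$, and (3) Anchored-TTSVD has factor $1+\epsilon$ at rank $\mathcal O(r\epsilon^{-6}\log d)$. For $r\ge2$, we show that Parallel-TTSVD needs rank $\Omega(rd)$ to guarantee any constant factor. For input in TT format, in exact arithmetic and with $r$ and $\epsilon$ fixed, each algorithm takes $\mathcal O(\log^2d)$ parallel steps. A step consists of independent dense operations, including SVDs, on matrices of size polynomial in the mode sizes, the core sizes, and $\log d$.

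## 1. Introduction

Storing a tensor $\mathcal X\in\mathbb C^{n_1\times\cdots\times n_d}$ entry by entry is out of reach when $d$ is large. The tensor-train (TT) format [11] replaces the entries by a chain of $d$ small cores, and quantum simulations use such chains with $d$ above one thousand [14]. The basic task is to find a tensor $\tilde{\mathcal X}$ of TT rank at most $R$ such that

$$\|\mathcal X-\tilde{\mathcal X}\|\le C\eta,\qquad \eta=\min\{\|\mathcal X-\mathcal T\|:\mathcal T\text{ has TT rank at most }r\},\tag{1.1}$$

where $\|\cdot\|$ is the Frobenius norm. One would like the factor $C$, the rank $R\ge r$, and the number of consecutive steps all to be small.

TTSVD [11] attains $C=\sqrt{d-1}$ with $R=r$. Sketching gives $C=1+\epsilon$ with $R$ of order $dr/\epsilon$, up to logarithms [10]. Recently, Cedillo Vayson de Pradenne and Cotler [4, Cor. C.9] obtained $C^2=(R+1)/(R+1-r)$ by shrinking singular values as in Frequent Directions [9]. Their method is a sweep of $d-1$ SVDs, each of which needs the result of the previous one.

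Parallel algorithms can distribute the work within each core [2], or they can treat all unfoldings simultaneously. Parallel-TTSVD, due to Shi, Ruth, and Townsend, is of the second kind and has $C=\sqrt{d-1}$ [13, Thm. 3.2]. The bounds for simultaneous truncation of matrix product states [14, 15] and for streaming TT approximation [5] likewise add up one error per unfolding. We know of no published method with polylogarithmically many consecutive steps for which both $C$ and $R/r$ are polylogarithmic in $d$.

In this paper, we show that damping the singular values of all unfoldings simultaneously leads to such methods. We design three algorithms:

- **Weighted-TTSVD** computes the SVD of each unfolding once, as Parallel-TTSVD does, and changes how the results are combined. It has $C=\mathcal O(r\log d)$ with $R=r$, and $C=\mathcal O(\log d)$ with $R=2r$ (Theorem 3.3).
- **Staged-TTSVD** damps in several rounds of increasing strength. With $\lceil\log_2d\rceil$ rounds, it has $C=3$ and $R=\mathcal O(r\log d)$ (Theorem 3.4).
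- **Anchored-TTSVD** has $C=1+\epsilon$ and $R=\mathcal O(r\epsilon^{-6}\log d)$ for $0<\epsilon\le1$ (Theorem 3.5).

These bounds hold for every tensor and improve the dependence on $d$ in [13, Thm. 3.2] exponentially. The sequential bound of [4] remains smaller. Our gain over that method is the reduction from $d-1$ consecutive steps to $\mathcal O(\log^2d)$, for TT input and fixed $r$ and $\epsilon$. We do not know whether the remaining logarithms in $C$ and $R$ can be removed.

Section 2 reviews notation and Parallel-TTSVD. Section 3 develops the algorithms and proves their accuracy. Section 4 counts parallel steps and gives a lower bound for Parallel-TTSVD.

## 2. Tensor notation, the TT format, and Parallel-TTSVD

Throughout, $d\ge2$, $m=d-1$, and $1\le r\le R$.

### 2.1. Tensor notation

We write $\|\cdot\|_2$ for the spectral norm and $\langle\cdot,\cdot\rangle$ for the real part of the Frobenius inner product. Singular values are listed in decreasing order and padded with zeros. The $k$th unfolding $X_k$ is the column-major reshape of $\mathcal X$ with $n_1\cdots n_k$ rows.

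If $A_k$ is a square matrix of order $n_1\cdots n_k$, then $A_k\mathcal X$ denotes the tensor whose $k$th unfolding is $A_kX_k$. For $j\ge k$, this operation multiplies the $j$th unfolding on the left by $I\otimes A_k$, so it does not increase the rank of that unfolding. We omit such identity factors in products like $A_1\cdots A_k$. Symmetrically, multiplying the $k$th unfolding on the right by $B$ multiplies every earlier unfolding on the right by $B\otimes I$.

### 2.2. Tensor-train format

A tensor has TT rank at most $r$ if all its unfoldings have rank at most $r$. These tensors form a closed set, so the minimum in (1.1) is attained.

We store cores as matrices $G_k\in\mathbb C^{s_{k-1}n_k\times s_k}$ for $k\le m$, with $s_0=1$, and $G_d\in\mathbb C^{s_m\times n_d}$. They define the *interface matrices* $N_k$ and a tensor $\mathcal Y$ by

$$N_0=1,\qquad N_k=(I\otimes N_{k-1})G_k,\qquad Y_m=N_mG_d.$$

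The column space of $Y_k$ lies in that of $N_k$.

**Lemma 2.1.** *Suppose that square matrices $A_k,D_k$ satisfy $A_kN_k=N_kD_k$ for $1\le k\le m$. Then $G_1D_1,\dots,G_mD_m,G_d$ are cores of $A_1\cdots A_m\mathcal Y$, with interface matrices $A_1\cdots A_kN_k$.*

*Proof.* The matrices $N_k'=A_1\cdots A_kN_k$ satisfy
$$N_k'=A_1\cdots A_{k-1}N_kD_k=(I\otimes N'_{k-1})G_kD_k,$$
and $N_m'G_d=A_1\cdots A_mY_m$. ∎

### 2.3. Parallel-TTSVD

Let $\mathcal X\ne0$, and let $X_k=U_k\Sigma_kV_k^*$ be compact SVDs with singular values $\sigma_{kj}$. Set $U_0=1$. The column space of $U_k$ lies in that of $I\otimes U_{k-1}$ [13, Thm. 3.1]. Hence

$$G_k=(I\otimes U_{k-1})^*U_k\quad(k\le m),\qquad G_d=\Sigma_mV_m^*\tag{2.1}$$

are cores of $\mathcal X$ with interface matrices $U_k$. They satisfy $\|G_k\|_2\le1$ for $k\le m$ and $\|G_d\|=\|\mathcal X\|$.

Parallel-TTSVD at rank $R$ keeps the first $R$ columns of each $U_k$. By Lemma 2.1, it returns $P_1\cdots P_m\mathcal X$, where $P_k$ projects onto these columns. Its squared error is at most $\sum_k\sum_{j>R}\sigma_{kj}^2$ [13, proof of Thm. 3.2]. With $R=r$, this and the Eckart–Young theorem give

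$$\tau^2\le\eta^2\le m\tau^2,\qquad \tau^2=\max_k\sum_{j>r}\sigma_{kj}^2.\tag{2.2}$$

## 3. Parallel TT approximations from damped singular values

We first analyze two simultaneous operations, damping and truncation, and then build the algorithms from them. For a fixed tensor $\mathcal T$ of TT rank at most $r$, define

$$\Psi(\mathcal X,\mathcal Y)=\|\mathcal Y-\mathcal T\|^2+\|\mathcal X\|^2-\|\mathcal Y\|^2=\|\mathcal X-\mathcal T\|^2+2\langle\mathcal T,\mathcal X-\mathcal Y\rangle.\tag{3.1}$$

The second expression shows that $\Psi$ is affine in $\mathcal Y$.

### 3.1. Parallel damping of the unfoldings

Given $\delta_1,\dots,\delta_m\ge0$, put

$$a_{kj}=\frac{\max(\sigma_{kj}^2-\delta_k,0)}{\sigma_{kj}^2+\delta_k},\qquad D_k=\operatorname{diag}(a_{kj})_j,\qquad A_k=U_kD_kU_k^*.$$

The *damped tensor* is $\mathcal Y=A_1\cdots A_m\mathcal X$, and the zero tensor is left unchanged. By Lemma 2.1, $\mathcal Y$ is obtained by scaling the columns of the cores (2.1). Its interface matrices $N_k=A_1\cdots A_kU_k$ satisfy $\|N_k\|_2\le1$.

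The weights obey

$$(1-a_{kj})\sigma_{kj}^2\le(1+a_{kj})\delta_k,\qquad (1-a_{kj}^2)\sigma_{kj}^2\ge4\delta_ka_{kj}^2.\tag{3.2}$$

Both statements are clear if $\sigma_{kj}^2\le\delta_k$. Otherwise the first is an equality, and multiplying it by $1+a_{kj}$ gives the second.

The next theorem adapts the rank estimate behind [4, 9] to matrices $A_k$ that are all computed from the original tensor.

**Theorem 3.1.** *Let $\mathcal T$ have TT rank at most $r$, and set $e=\|\mathcal X-\mathcal T\|$ and $b=r\sum_k\delta_k$. The damped tensor satisfies*

$$\Psi(\mathcal X,\mathcal Y)\le\big(\sqrt b+\sqrt{b+e^2}\big)^2,\tag{3.3}$$

$$4\sum_k\delta_k\|N_k\|^2\le\|\mathcal X\|^2-\|\mathcal Y\|^2,\tag{3.4}$$

$$\sigma_j(Y_k)\le\sigma_j(N_k\Sigma_k)\quad\text{for all }j,k.\tag{3.5}$$

*Proof.* Let $\mathcal T^{(0)}=\mathcal T$ and $\mathcal T^{(k)}=A_k\mathcal T^{(k-1)}$. By Section 2.1, the $k$th unfolding of $\mathcal T^{(k-1)}$ has rank at most $r$. Since the $A_k$ are Hermitian,

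$$\langle\mathcal T,\mathcal X-\mathcal Y\rangle=\sum_k\langle\mathcal T,A_1\cdots A_{k-1}(I-A_k)\mathcal X\rangle=\sum_k\langle\mathcal T^{(k-1)},(I-A_k)\mathcal X\rangle.$$

We have $(I-A_k)X_k=(I-A_k^2)^{1/2}F_k$, where

$$F_k=U_k\operatorname{diag}\Big(\sigma_{kj}\sqrt{\tfrac{1-a_{kj}}{1+a_{kj}}}\Big)_jV_k^*.$$

The first inequality of (3.2) gives $\|F_k\|_2\le\sqrt{\delta_k}$. Any matrix $B$ of rank at most $r$ satisfies $\langle B,F_k\rangle\le\sqrt r\,\|B\|\,\|F_k\|_2$. The $k$th summand is therefore at most

$$\sqrt{r\delta_k}\,\|(I-A_k^2)^{1/2}\mathcal T^{(k-1)}\|=\sqrt{r\delta_k}\,\big(\|\mathcal T^{(k-1)}\|^2-\|\mathcal T^{(k)}\|^2\big)^{1/2}.$$

By Cauchy–Schwarz, $\langle\mathcal T,\mathcal X-\mathcal Y\rangle\le\sqrt{bq}$ with $q=\|\mathcal T\|^2-\|\mathcal T^{(m)}\|^2$. Write $\Psi=\Psi(\mathcal X,\mathcal Y)$. Since $\langle\mathcal T^{(m)},\mathcal X\rangle=\langle\mathcal T,\mathcal Y\rangle$, we have

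$$0\le\|\mathcal T^{(m)}-\mathcal X\|^2=\Psi-q.$$

Thus (3.1) gives $\Psi\le e^2+2\sqrt{b\Psi}$, which implies (3.3).

For (3.4), let $L_k=A_1\cdots A_{k-1}U_k$, so that $N_k=L_kD_k$. The $k$th unfoldings of $A_1\cdots A_{k-1}\mathcal X$ and $A_1\cdots A_k\mathcal X$ are $L_k\Sigma_kV_k^*$ and $L_kD_k\Sigma_kV_k^*$. By the second inequality of (3.2), their squared norms differ by

$$\sum_j(1-a_{kj}^2)\sigma_{kj}^2\|L_k(:,j)\|^2\ge4\delta_k\|N_k\|^2.$$

Summing over $k$ proves (3.4).

For (3.5), we claim that the $k$th unfolding of $A_{k+1}\cdots A_m\mathcal X$ is $X_kC_k$ with $\|C_k\|_2\le1$. This is true for $k=m$. If it holds for $k$, then $A_kX_kC_k=X_k(V_kD_kV_k^*C_k)$, so it holds for $k-1$ by Section 2.1. Consequently $Y_k=N_k\Sigma_kV_k^*C_k$, which gives (3.5). ∎

### 3.2. Parallel truncation of the interface matrices

Inequality (3.4) says that, on a weighted average, the interface matrices have few large singular values. We therefore truncate these matrices.

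Let $\Pi_k$ and $P_k$ project onto the leading $\min(R,\operatorname{rank}N_k)$ right and left singular vectors in an SVD of $N_k$. Then $P_kN_k=N_k\Pi_k$. The *interface truncation* replaces $G_k$ by $G_k\Pi_k$ for every $k\le m$, and its result has TT rank at most $R$.

**Theorem 3.2.** *Let $\mathcal Y$ have any cores $G_1,\dots,G_d$ such that $\|G_k\|_2\le1$ and $\sigma_{R+1}(N_k)^2\le\kappa<1$ for $1\le k\le m$. Put $w=\|G_d\|^2-\|\mathcal Y\|^2$. The interface truncation $\tilde{\mathcal Y}$ satisfies*

$$\|\mathcal Y-\tilde{\mathcal Y}\|\le(2+\ln m)\sqrt{\frac{\kappa w}{1-\kappa}}.$$

*Proof.* We turn the truncation on gradually. For $0\le\theta\le1$, set

$$A_k=I-\theta(I-P_k),\qquad D_k=I-\theta(I-\Pi_k),\qquad c=\theta(2-\theta).$$

Then $A_kN_k=N_kD_k$, $I-A_k^2=c(I-P_k)$, and $I-D_k^2=c(I-\Pi_k)$. Let $\mathcal Z^{(k)}=A_{k+1}\cdots A_m\mathcal Y$ and $\mathcal Y(\theta)=\mathcal Z^{(0)}$. We have $\mathcal Y(0)=\mathcal Y$ and, by Lemma 2.1, $\mathcal Y(1)=\tilde{\mathcal Y}$.

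Define $H_m=G_d$, and let $H_{k-1}$ be $G_kD_kH_k$ reshaped to have $s_{k-1}$ rows. By downward induction, the $k$th unfolding of $\mathcal Z^{(k)}$ is $N_kH_k$. Moreover, $\|H_{k-1}\|\le\|D_kH_k\|$ and $\|H_0\|=\|\mathcal Y(\theta)\|$. The loss $\ell=\|\mathcal Y\|^2-\|\mathcal Y(\theta)\|^2$ therefore satisfies

$$\begin{aligned}
\ell&=c\sum_k\|(I-P_k)\mathcal Z^{(k)}\|^2=c\sum_k\|N_k(I-\Pi_k)H_k\|^2\\
&\le\kappa\sum_k\big(\|H_k\|^2-\|D_kH_k\|^2\big)\le\kappa\big(\|H_m\|^2-\|H_0\|^2\big)=\kappa(w+\ell).
\end{aligned}$$

Thus $\ell\le\ell_*:=\kappa w/(1-\kappa)$ for every $\theta$.

Now let $\theta>0$. Take a tensor $\mathcal E$ of unit norm, and put $\mathcal E^{(0)}=\mathcal E$ and $\mathcal E^{(k)}=A_k\mathcal E^{(k-1)}$. Bounding each term by one, or telescoping, gives

$$\sum_k\|(I-P_k)\mathcal E^{(k-1)}\|^2\le\min(m,1/c).$$

The product rule and Cauchy–Schwarz yield

$$|\langle\mathcal E,\mathcal Y'(\theta)\rangle|=\Big|\sum_k\langle(I-P_k)\mathcal E^{(k-1)},(I-P_k)\mathcal Z^{(k)}\rangle\Big|\le\sqrt{\min(m,1/c)}\,\sqrt{\ell_*/c}.$$

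Since $\mathcal E$ is arbitrary and $c\ge\theta$,

$$\|\mathcal Y-\tilde{\mathcal Y}\|\le\sqrt{\ell_*}\Big(\int_0^{1/m}\sqrt{m/\theta}\,d\theta+\int_{1/m}^1\frac{d\theta}{\theta}\Big)=(2+\ln m)\sqrt{\ell_*}.\qquad∎$$

A similar logarithm, coming from triangular truncation, appears in Oswald's analysis of successive over-relaxation [12].

### 3.3. Parallel TT approximation at a prescribed rank

Theorem 3.2 needs a bound for every $k$, whereas (3.4) controls only a weighted average. We close this gap with the multiplicative weights method [1] and average the resulting damped tensors.

Suppose that $\mathcal Y^{(1)},\dots,\mathcal Y^{(M)}$ are damped versions of $\mathcal X$, with cores $G_k^{(i)}$ and common last core $G_d$. We represent their mean $\bar{\mathcal Y}$ as follows. The first core is $M^{-1/2}[G_1^{(1)},\dots,G_1^{(M)}]$. The middle cores have block diagonal slices. The last core consists of $M$ stacked copies of $M^{-1/2}G_d$.

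Up to a row permutation, each middle core is block diagonal. Hence the first $m$ cores have spectral norm at most one, and the last has Frobenius norm $\|\mathcal X\|$. The interface matrices are

$$\bar N_k=M^{-1/2}[N_k^{(1)},\dots,N_k^{(M)}].\tag{3.6}$$

We use the parameters

$$\beta=\frac r{R+1},\qquad\alpha=\frac1{1-\beta},\qquad\gamma=\frac1{6\alpha},\qquad M=\Big\lceil\frac{\ln d}{\beta\gamma^2}\Big\rceil.$$

> **Algorithm 1 (Weighted-TTSVD).** *Input:* $\mathcal X$ and ranks $r\le R$. *Output:* a tensor of TT rank at most $R$.
>
> 1. Compute the $\Sigma_k$, the cores (2.1), and $\tau$ from (2.2). If $\tau=0$, return $\mathcal X$.
> 2. For $h=0,\dots,\lceil\log_2m\rceil$ in parallel, carry out steps 3–5.
> 3. Set $b=3\alpha2^h\tau^2$ and $\omega_1=\dots=\omega_m=1$.
> 4. For $i=1,\dots,M$, damp $\mathcal X$ with $\delta_k=(b/r)\,\omega_k/\sum_j\omega_j$ to obtain $\mathcal Y^{(i)}$. Then multiply each $\omega_k$ by $1+\gamma u_k^{(i)}$, where $u_k^{(i)}=\min\{1,\|N_k^{(i)}\|^2/(R+1)\}$.
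> 5. Apply interface truncation to the mean $\bar{\mathcal Y}$.
> 6. Return the result of step 5 that is closest to $\mathcal X$.

**Theorem 3.3.** *For every $\mathcal X$ and all $R\ge r$, Algorithm 1 returns a tensor $\tilde{\mathcal X}$ of TT rank at most $R$ with*

$$\|\mathcal X-\tilde{\mathcal X}\|\le\Big(1+\sqrt{26\alpha\big[1+2(\alpha-1)(2+\ln m)^2\big]}\Big)\eta,\qquad\alpha=\frac{R+1}{R+1-r}.$$

*Proof.* Assume $\tau>0$, and let $\mathcal T$ attain $\eta$. By (2.2), some $h$ satisfies $\eta^2\le2^h\tau^2\le2\eta^2$. It suffices to consider this $h$, for which $3\alpha\eta^2\le b\le6\alpha\eta^2$. By (3.3),

$$\Psi(\mathcal X,\mathcal Y^{(i)})\le4b+2\eta^2\le\min\{4b(1+\gamma),\,26\alpha\eta^2\}.\tag{3.7}$$

The right side of (3.4) is at most $\Psi(\mathcal X,\mathcal Y^{(i)})$. Hence the weights used in iteration $i$ satisfy

$$\sum_k\omega_ku_k^{(i)}\le\beta(1+\gamma)\sum_k\omega_k.$$

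The final total weight is thus at most $m\exp(M\gamma\beta(1+\gamma))$.

Let $\bar u_k=M^{-1}\sum_iu_k^{(i)}$. Since $1+\gamma u\ge(1+\gamma)^u$ on $[0,1]$, the final value of $\omega_k$ is at least $(1+\gamma)^{M\bar u_k}$. Comparing the two bounds and using $\ln(1+\gamma)\ge\gamma/(1+\gamma/2)$, we obtain

$$\bar u_k\le\Big(1+\frac\gamma2\Big)\Big(\frac{\ln m}{M\gamma}+\beta(1+\gamma)\Big)\le\beta(1+3\gamma)=\frac{\beta(3-\beta)}2=:\kappa.$$

Here $1-\kappa=(1-\beta)(2-\beta)/2>0$, so $\kappa/(1-\kappa)\le2\beta/(1-\beta)=2(\alpha-1)$.

By (3.6), $\bar N_k\bar N_k^*=M^{-1}\sum_iN_k^{(i)}N_k^{(i)*}$. Split this sum according to whether $\|N_k^{(i)}\|^2\le R+1$. The $(R+1)$st eigenvalue of the first part is at most its trace divided by $R+1$. Each term of the second part has spectral norm at most $1/M$. Weyl's inequality gives

$$\sigma_{R+1}(\bar N_k)^2\le\bar u_k\le\kappa\quad\text{for every }k.$$

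Theorem 3.2 now applies with $w=\|\mathcal X\|^2-\|\bar{\mathcal Y}\|^2$. With $\Lambda=(2+\ln m)\sqrt{2(\alpha-1)}$, it gives

$$\|\mathcal X-\tilde{\mathcal X}\|\le\eta+\|\bar{\mathcal Y}-\mathcal T\|+\Lambda\sqrt w\le\eta+\sqrt{(1+\Lambda^2)\,\Psi(\mathcal X,\bar{\mathcal Y})}.$$

Since $\Psi$ is affine in its second argument, (3.7) implies $\Psi(\mathcal X,\bar{\mathcal Y})\le26\alpha\eta^2$. ∎

For $R=r$ we have $\alpha=r+1$, and the factor is $\mathcal O(r\log d)$. For $R=2r$ we have $\alpha<2$, and it is $\mathcal O(\log d)$. These factors fall below $\sqrt{d-1}$ only for large $d$. Adding the Parallel-TTSVD output to the candidates in step 6 gives the smaller of the two bounds.

### 3.4. Parallel TT approximation in several rounds

Repeated damping reaches a constant factor at rank $\mathcal O(r\log d)$. Let $p=R+1-r$ and

$$g_k(\mathcal X)=\prod_{j=r+1}^{R+1}\sigma_j(X_k)^{2/p}.$$

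We increase the ratio $\delta_k/g_k$ geometrically, in the spirit of distributed covering algorithms [6].

> **Algorithm 2 (Staged-TTSVD).** *Input:* $\mathcal X$, ranks $r\le R$, and $t\ge1$. *Output:* a tensor of TT rank at most $R$.
>
> 1. Set $\mathcal Y^{(0)}=\mathcal X$ and $K=m^{1/t}$.
> 2. For $i=1,\dots,t$, damp $\mathcal Y^{(i-1)}$ with $\delta_k=K^{i-t}g_k(\mathcal Y^{(i-1)})$ to obtain $\mathcal Y^{(i)}$.
> 3. Return $\tilde{\mathcal X}=\mathcal Y^{(t)}$.

**Theorem 3.4.** *Let $\lambda=m^{1/t}r/p$. The output of Algorithm 2 has TT rank at most $R$ and norm at most $\|\mathcal X\|$. For every $\mathcal T$ of TT rank at most $r$,*

$$\|\tilde{\mathcal X}-\mathcal T\|\le(1+2\sqrt\lambda)(1+\lambda)^{(t-1)/2}\|\mathcal X-\mathcal T\|.\tag{3.8}$$

*If also $\mu:=\sqrt{t\lambda}\le1/20$, then*

$$\Psi(\mathcal X,\tilde{\mathcal X})\le(1+8\mu)\|\mathcal X-\mathcal T\|^2.\tag{3.9}$$

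*The choice $t=\lceil\log_2d\rceil$ and $R=(8t+1)r$ gives $\|\mathcal X-\tilde{\mathcal X}\|\le3\eta$.*

*Proof.* Damping does not increase the norm. In the last round, $\delta_k=g_k$ is at least the square of the $(R+1)$st singular value. Thus $D_k$ has at most $R$ nonzero entries, which proves the rank bound.

Consider one round, with input $\mathcal Z$ and output $\mathcal Y$. We claim that

$$g_k(\mathcal Z)\,\|N_k\|^2\ge p\,g_k(\mathcal Y).\tag{3.10}$$

If $g_k(\mathcal Z)=0$, then $Z_k$ and $Y_k$ have rank at most $R$, and both sides vanish. Otherwise, recall that the trace of a product of two positive semidefinite matrices is at least the sum of the products of their oppositely ordered eigenvalues. Apply this to $\Sigma_kN_k^*N_k\Sigma_k$ and $\Sigma_k^{-2}$, and then use (3.5):

$$\|N_k\|^2\ge\sum_{j=r+1}^{R+1}\frac{\sigma_j(N_k\Sigma_k)^2}{\sigma_j(Z_k)^2}\ge\sum_{j=r+1}^{R+1}\frac{\sigma_j(Y_k)^2}{\sigma_j(Z_k)^2}.$$

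The arithmetic–geometric mean inequality gives (3.10).

Put $e_i=\|\mathcal Y^{(i)}-\mathcal T\|$ and $\ell_i=\|\mathcal Y^{(i-1)}\|^2-\|\mathcal Y^{(i)}\|^2$. Let $b_i$ be the value of $r\sum_k\delta_k$ in round $i$. Since $p\,g_k(\mathcal X)\le\sum_{j>r}\sigma_j(X_k)^2\le e_0^2$, we have $b_1\le\lambda e_0^2$. By (3.4) and (3.10),

$$\ell_i\ge4pK^{i-t}\sum_kg_k(\mathcal Y^{(i)}),\qquad\text{so}\qquad b_{i+1}\le\lambda\ell_i/4\quad(1\le i<t).$$

The right side of (3.3) is at most $(e+2\sqrt b)^2$. Therefore

$$e_1^2+\ell_1\le(1+2\sqrt\lambda)^2e_0^2,\qquad e_{i+1}^2+\ell_{i+1}\le\big(e_i+\sqrt{\lambda\ell_i}\big)^2.\tag{3.11}$$

The last expression is at most $(1+\lambda)(e_i^2+\ell_i)$, and (3.8) follows.

For (3.9), let $\Psi_i=\Psi(\mathcal X,\mathcal Y^{(i)})=e_i^2+\ell_1+\dots+\ell_i$ and $\Psi_*=\max_{1\le i\le t}\Psi_i$. By (3.11),

$$\Psi_{i+1}-\Psi_i\le2e_i\sqrt{\lambda\ell_i}+\lambda\ell_i.$$

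Both $e_i^2$ and $\sum_i\ell_i$ are at most $\Psi_*$. Summing and applying Cauchy–Schwarz gives

$$\Psi_*\le(1+2\mu)^2e_0^2+(2\mu+\mu^2)\Psi_*.$$

For $\mu\le1/20$, we have $(1+2\mu)^2\le(1+8\mu)(1-2\mu-\mu^2)$, which proves (3.9).

Finally, the stated choice of $t$ and $R$ gives $\lambda\le1/(4t)$. The factor in (3.8) is then at most $(1+t^{-1/2})\exp((t-1)/(8t))$. This equals $2$ for $t=1$ and is at most $(1+2^{-1/2})\exp(1/8)<2$ for $t\ge2$. Take an optimal $\mathcal T$ and apply the triangle inequality. ∎

### 3.5. Parallel TT approximation with factor $1+\epsilon$

The triangle inequality through $\mathcal T$ cannot turn (3.8) into a factor below two. We avoid this loss with a minimum-norm-point iteration, related to that of Wolfe [16].

> **Algorithm 3 (Anchored-TTSVD).** *Input:* $\mathcal X$, $r$, and $0<\epsilon\le1$. *Output:* a tensor of TT rank at most $R$.
>
> 1. Set $t=\lceil\log_2d\rceil$, $s=\lceil16/\epsilon^2\rceil$, $R=r+\lceil512\,rts^2/\epsilon^2\rceil$, and $\mathcal W^{(0)}=\mathcal X$.
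> 2. For $i=1,\dots,s$, let $\mathcal Y^{(i)}$ be the output of Algorithm 2 on $\mathcal W^{(i-1)}$. Let $\mathcal W^{(i)}$ be the tensor of least norm in the convex hull of $\mathcal X$, $\mathcal W^{(i-1)}$, and $\mathcal Y^{(i)}$.
> 3. Return the $\mathcal Y^{(i)}$ that is closest to $\mathcal X$.

**Theorem 3.5.** *For every $\mathcal X$ and $0<\epsilon\le1$, Algorithm 3 returns a tensor $\tilde{\mathcal X}$ of TT rank $\mathcal O(r\epsilon^{-6}\log d)$ with $\|\mathcal X-\tilde{\mathcal X}\|\le(1+\epsilon)\eta$.*

*Proof.* Let $\mathcal T$ attain $\eta$. The parameters give $\mu\le\epsilon/(16s)<1/20$. The numbers $w_i=\|\mathcal X\|^2-\|\mathcal W^{(i)}\|^2$ are nonnegative and nondecreasing. By (3.9),

$$\Psi(\mathcal X,\mathcal Y^{(i)})=\Psi(\mathcal W^{(i-1)},\mathcal Y^{(i)})+w_{i-1}\le(1+8\mu)\Psi(\mathcal X,\mathcal W^{(i-1)}).$$

Since $\Psi(\mathcal X,\cdot)$ is affine and $\Psi(\mathcal X,\mathcal X)=\eta^2$, induction gives $\Psi(\mathcal X,\mathcal W^{(i)})\le(1+8\mu)^i\eta^2$. In particular, $w_s\le\exp(\epsilon/2)\,\eta^2$.

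Minimality of $\mathcal W^{(i)}$ has two consequences. First, $\langle\mathcal X-\mathcal W^{(i)},\mathcal W^{(i)}\rangle\ge0$, so $\|\mathcal X-\mathcal W^{(i)}\|^2\le w_i$. Second, $\mathcal W^{(i)}$ has no larger norm than the midpoint of $\mathcal W^{(i-1)}$ and $\mathcal Y^{(i)}$. Because $\|\mathcal Y^{(i)}\|\le\|\mathcal W^{(i-1)}\|$, the parallelogram law yields

$$w_i-w_{i-1}\ge\tfrac14\|\mathcal W^{(i-1)}-\mathcal Y^{(i)}\|^2.$$

Some $i$ therefore has $\|\mathcal W^{(i-1)}-\mathcal Y^{(i)}\|^2\le4w_s/s$. For this $i$,

$$\|\mathcal X-\mathcal Y^{(i)}\|\le\Big(1+\frac2{\sqrt s}\Big)\sqrt{w_s}\le\Big(1+\frac\epsilon2\Big)\exp(\epsilon/4)\,\eta\le(1+\epsilon)\eta.$$

The last inequality holds at $\epsilon=0$ and $\epsilon=1$, and in between by convexity. ∎

## 4. Complexity analysis and a worst-case example

We work in exact arithmetic. A *matrix operation* is a dense sum, product, rearrangement of entries, SVD, or elementary scalar function applied entrywise. A *parallel step* is a collection of independent matrix operations. The sweeps of [4, 11] take $\Theta(d)$ such steps.

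### 4.1. Time complexity

Let $\mathcal X$ be given in TT format, with mode sizes at most $n$ and core sizes at most $\chi$. We combine the Gram matrix approach of [3] with parallel prefix products [7].

Write $X_k=N_kH_k$, where $H_k$ is formed from the cores after the $k$th. Put $S_k=N_k^*N_k$ and $Q_k=H_kH_k^*$. The recursion

$$S_k=G_k^*(I\otimes S_{k-1})G_k$$

is linear in $S_{k-1}$, and its matrix has at most $\chi^2$ rows and columns. The $Q_k$ obey a similar recursion in the opposite direction. Prefix products therefore give all $S_k$ and $Q_k$ in $\mathcal O(\log d)$ steps and $\mathcal O(d)$ operations.

The matrices $X_k$ and $N_kQ_k^{1/2}$ have the same nonzero singular values and the same corresponding left singular vectors. From the compact eigendecomposition $Q_k^{1/2}S_kQ_k^{1/2}=B_k\Sigma_k^2B_k^*$, we obtain $U_k=N_kE_k$ with $E_k=Q_k^{1/2}B_k\Sigma_k^{-1}$. With $E_0=S_0=1$, the cores (2.1) are

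$$(I\otimes E_{k-1}^*S_{k-1})G_kE_k\quad(k\le m),\qquad E_m^*S_mG_d.$$

Gram matrices also give $\|N_k\|^2=\operatorname{tr}S_k$, the projectors $\Pi_k$, and the norms of sums and differences of tensors. Thus each damping, interface truncation, and inner product costs $\mathcal O(\log d)$ steps and $\mathcal O(d)$ operations. Counting iterations gives the following table, in which $M=\mathcal O(\alpha^2\beta^{-1}\log d)$.

| Algorithm | Parallel steps | Matrix operations | Largest core size $\chi'$ |
|---|---|---|---|
| Weighted-TTSVD | $\mathcal O(M\log d)$ | $\mathcal O(Md\log d)$ | $\mathcal O(M\chi)$ |
| Staged-TTSVD | $\mathcal O(t\log d)$ | $\mathcal O(td)$ | $\chi$ |
| Anchored-TTSVD | $\mathcal O(\epsilon^{-2}\log^2d)$ | $\mathcal O(\epsilon^{-2}d\log d)$ | $\mathcal O(\chi+sR)$ |

The last entry uses the fact that $\mathcal W^{(i)}$ is a convex combination of $\mathcal X,\mathcal Y^{(1)},\dots,\mathcal Y^{(i)}$. Every matrix has at most $\max(n\chi',\chi'^2)$ rows and columns. Weighted-TTSVD takes $\mathcal O(r^2\log^2d)$ steps for $R=r$ and $\mathcal O(\log^2d)$ steps for $R=2r$.

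The total arithmetic exceeds that of a sweep, and Gram matrices square condition numbers [8]. We make no claim about floating-point accuracy or measured running times.

For dense input, the SVDs can be computed as in [13], and Section 3 applies unchanged. One can also begin with Parallel-TTSVD at rank $\chi=(4m+1)r$, so that the dense tensor is processed only once. Its zero–one weights satisfy the first inequality of (3.2) with $\delta_k=\sigma_{k,\chi+1}^2\le\eta^2/(4mr)$. The proof of (3.3) uses only that inequality, so the result lies within $2\eta$ of an optimal $\mathcal T$. Applying a method with factor $C$ to it gives an overall factor of at most $3+2C$.

### 4.2. A lower bound for Parallel-TTSVD

A sharper analysis of Parallel-TTSVD cannot give the bounds of Section 3, even when its rank is enlarged.

**Theorem 4.1.** *Let $d$ be even and $2\le r\le R$. There is a tensor with all mode sizes equal to $r+R-1$ and with $\eta>0$ for which Parallel-TTSVD at rank $R$ has*

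$$\|\mathcal X-\tilde{\mathcal X}\|^2\ge\frac{3d(r-1)}{32(R-1)}\,\eta^2.$$

*Proof.* Let $u_0,\dots,u_{r-1},f_1,\dots,f_{R-1}$ be an orthonormal basis. Set $\xi=(rd)^{-1/2}$ and $c=\sqrt{1-(r-1)\xi^2}$, so that $c>\xi$. Define

$$v=c\,u_0\otimes u_0+\xi\sum_{j=1}^{r-1}u_j\otimes u_j,\qquad\mathcal X=v^{\otimes d/2}+2\xi\sum_{j=1}^{R-1}f_j^{\otimes d}.$$

The first term has unit norm and TT rank $r$, so $\eta^2\le4(R-1)\xi^2$.

For even $k$, the matrix $X_k$ has rank $R$ and is not truncated. For odd $k$, its singular values are $c$, $2\xi$ with multiplicity $R-1$, and $\xi$ with multiplicity $r-1$. Thus $\eta>0$, and exactly the values $\xi$ are discarded.

Every projector $P_k$ fixes the second term of $\mathcal X$. Apply $P_m,\dots,P_1$ in turn to the first term. Each odd projector replaces the last remaining factor $v$ by $c\,u_0\otimes u_0$, and each even projector changes nothing. The result is $c^{d/2}u_0^{\otimes d}$.

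With $x=d(r-1)\xi^2/2\le1/2$, the squared error is therefore

$$1-c^d\ge1-\exp(-x)\ge\tfrac34x=\tfrac38d(r-1)\xi^2.$$

Comparing this with the bound on $\eta^2$ completes the proof. ∎

For $r\ge2$, the worst-case factor of Parallel-TTSVD at rank $2r$ is thus $\Theta(\sqrt d)$, compared with $\mathcal O(\log d)$ in Theorem 3.3. It needs rank $\Omega(rd)$ for a constant factor, compared with $\mathcal O(r\log d)$ in Theorems 3.4 and 3.5 for fixed $\epsilon$.

## References

[1] S. Arora, E. Hazan, and S. Kale, *The multiplicative weights update method: a meta-algorithm and applications*, Theory Comput., 8 (2012).

[2] H. Al Daas, G. Ballard, and P. Benner, *Parallel algorithms for tensor train arithmetic*, arXiv:2011.06532.

[3] H. Al Daas, G. Ballard, and L. Manning, *Parallel tensor train rounding using Gram SVD*, Proc. IPDPS, 2022.

[4] C. Cedillo Vayson de Pradenne and J. Cotler, *Proper agnostic learning of matrix product states and tree tensor networks*, arXiv:2609.30148.

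[5] D. Kressner, B. Vandereycken, and R. Voorhaar, *Streaming tensor train approximation*, SIAM J. Sci. Comput., 45 (2023).

[6] F. Kuhn, T. Moscibroda, and R. Wattenhofer, *The price of being near-sighted*, Proc. SODA, 2006.

[7] R. E. Ladner and M. J. Fischer, *Parallel prefix computation*, J. ACM, 27 (1980).

[8] C. L. Lawson and R. J. Hanson, *Solving Least Squares Problems*, Prentice-Hall, 1974.

[9] E. Liberty, *Simple and deterministic matrix sketching*, Proc. KDD, 2013.

[10] A. V. Mahankali, D. P. Woodruff, and Z. Zhang, *Near-linear time and fixed-parameter tractable algorithms for tensor decompositions*, arXiv:2207.07417.

[11] I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput., 33 (2011).

[12] P. Oswald, *On the convergence rate of SOR: a worst case estimate*, Computing, 52 (1994).

[13] T. Shi, M. Ruth, and A. Townsend, *Parallel algorithms for computing the tensor-train decomposition*, arXiv:2111.10448.

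[14] R.-Y. Sun, T. Shirakawa, and S. Yunoki, *Improved real-space parallelizable matrix-product state compression and its application to unitary quantum dynamics simulation*, arXiv:2312.02667.

[15] F. Verstraete and J. I. Cirac, *Matrix product states represent ground states faithfully*, Phys. Rev. B, 73 (2006).

[16] P. Wolfe, *Finding the nearest point in a polytope*, Math. Programming, 11 (1976).
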